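# Bayes-optimal multitask classification with Gaussian teachers: arbitrarily many tasks, and Lewis weights as task relatedness

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a classification task gain from being learned together with others, and what notion of relatedness decides the answer? We study the Bayes-optimal student for Gaussian inputs in dimension $d$ and jointly Gaussian linear teachers. For softmax teachers, we prove that the mean posterior covariance is within $O(d^{-1/2}\ln d)$, in operator norm, of the unique solution of an explicit matrix equation. We assume bounded class numbers, bounded weight scales, and $O(d)$ examples per direction of the shared representation. The bound does not depend on the number of tasks or the width of the representation, and it yields the optimal test loss and error of every individual task. For argmax teachers, the loss and error formulas hold for every task when the total sample size is at most $d^{1+c}$, and on average over tasks in general.

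For a fixed set of argmax tasks, we then let the number of examples per dimension grow. A task with $n_t$ examples has loss asymptotic to $\rho_t d/n_t$, where $\rho_t$ is the total $\ell_1$ Lewis weight of its decision boundaries among those of all tasks. Auxiliary data sets that are equally valuable for regression can therefore differ in value by an arbitrarily large factor for classification.

## 1 Introduction

Training several classifiers on a common representation often improves each of them, but predicting the size of the improvement has proved difficult. The usual explanation is that related tasks share information [1], which leaves open what "related" means. Lampinen and Ganguli [2] made the question precise for deep linear regression, measuring relatedness by the overlap of the teachers' input singular vectors. Lee and Ndirango [3] carried this framework over to classification. They bounded the multitask benefit of gradient-trained students, argued that the intuition from regression carries over, and noted that the right definition of relatedness remains unknown. We ask for the largest benefit that any student can obtain in this framework, task by task.

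General bounds for shared representations [4], and sharp rates for estimating them [5], hold up to constant factors. Exact results go back to the perceptron calculation of Opper and Haussler [6], made rigorous in [7]. The replica formula has been proved for a fixed number of teacher vectors [8] and evaluated for multiclass teachers [9]. That theory covers a fixed number of tasks on a trunk of fixed width. There are also exact results for structured priors with scalar outputs [10] and for a fixed number of Gaussian mixture tasks [11]. These works compute a free energy to leading order. Since the free energy sums over all tasks, it cannot resolve a single task when there are many.

We work directly with the posterior covariance. This gives an operator norm bound that is uniform in the number of tasks, the width of the trunk and the pattern of relatedness. For fixed width, our equation is the stationarity condition of the formula in [8], and we show that it has only one positive definite solution. Solving it when data are abundant leads to the Lewis weights of Banach space theory [12, 13]. To our knowledge, both the uniform bound and this description of the multitask benefit are new.

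The proof is a cavity argument that uses log-concavity, in the tradition of [14, 15]. Its main new step is to collect the errors from all tasks into one function of the weights and apply a single Poincaré inequality to that function. Our contraction argument resembles the one used to compute Lewis weights in [13].

Section 2 describes the model and Section 3 states the general law. Section 4 draws the consequences for relatedness and the multitask benefit, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Theoretical Underpinnings

### 2.1 Teacher Networks

Let $\theta$ be a standard Gaussian vector of any finite dimension. Task $t\in\{1,\dots,T\}$ has a feature matrix $F_t=A_t\theta\in\mathbb R^{k_t\times d}$, where $A_t$ is a deterministic linear map normalized so that $\mathbb E F_tF_t^\top=dI$. It also has a deterministic head $B_t\in\mathbb R^{K_t\times k_t}$, where $K_t\ge2$ is the number of classes. The teacher's composite weight is $B_tF_t$.

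An input $x\sim N(0,I_d)$ receives the training label $y$ with probability

$$p_y(z)=\mathrm{softmax}(\beta B_tz)_y,\qquad z=F_tx/\sqrt d. \tag{1}$$

Here $0<\beta\le\infty$, and $\beta=\infty$ means $y=\operatorname{argmax}B_tz$. Task $t$ receives a Poisson number of examples with mean $n_t=\alpha_td\ge0$. Sample sizes and examples are independent given $\theta$. We put $N=\sum_tn_t$.

We assume throughout that $d\ge2$ and that, for some $M\ge2$, the rows of each $B_t$ are at mutual distance at least $1/M$ and

$$k_t,\ K_t,\ \|A_t\|,\ \|B_t\|\le M,\qquad \Big\|\sum_t\alpha_tA_t^*A_t\Big\|\le M. \tag{2}$$

The last condition says that no direction of the shared representation is probed by more than $O(d)$ examples. It does not restrict $T$ or the dimension of $\theta$.

The main example is the **shared trunk model**. Here $\theta\in\mathbb R^{h\times d}$ and $F_t=R_t\theta$, where $R_t\in\mathbb R^{k_t\times h}$ has orthonormal rows. The matrix $r_{st}=R_sR_t^\top=\mathbb EF_sF_t^\top/d$ is the relatedness of [2, 3]. The weight-perturbed teachers of [3] are included: add the weight noise as further rows of $\theta$, and list the clean teacher as a task with $n_t=0$.

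### 2.2 Student Network

The student sees the training data $\mathcal D$ of all tasks. Except in Section 4.4, it knows $\beta$, the maps $A_t$ and the heads $B_t$. As in [3], it is tested on the noise-free label $\operatorname{argmax}B_tz$ of a fresh input. Let $\mathrm{Loss}_t$ and $\mathrm{Err}_t$ be the smallest expected cross-entropy and classification error that any student can achieve on task $t$. The **multitask benefit** $MT_t$ is the decrease in $\mathrm{Loss}_t$ due to the data of the other tasks.

## 3 Optimal Generalization for Any Number of Tasks

We first describe one task in isolation. For $0\prec V\preceq I$, write $z=\omega+\xi$ with independent $\omega\sim N(0,I-V)$ and $\xi\sim N(0,V)$. Think of $\omega$ as the part of the features that the student has learned. Put $P_y(\omega)=\mathbb E_\xi\,p_y(\omega+\xi)$ and

$$J_t(V)=\mathbb E_\omega\sum_y\frac{\nabla P_y(\omega)\nabla P_y(\omega)^\top}{P_y(\omega)}. \tag{3}$$

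Writing $P^\infty_y$ for $P_y$ at $\beta=\infty$, define

$$\mathcal L_t(V)=-\mathbb E\sum_yP_y^\infty\ln P_y^\infty,\qquad \mathcal E_t(V)=1-\mathbb E\max_yP_y^\infty .$$

For a covariance matrix $C$ on the space of $\theta$, let $V_t(C)=\mathbb E(A_t\zeta)(A_t\zeta)^\top/d$, where $\zeta\sim N(0,C)$. The tasks are coupled by the equation

$$C=\Psi(C):=(I+S(C))^{-1},\qquad S(C)=\sum_t\alpha_tA_t^*\,J_t(V_t(C))\,A_t, \tag{4}$$

in which $J_t$ acts by left multiplication. For every $\beta\in(0,\infty]$, this equation has exactly one solution with $0\prec C^\star\preceq I$ (Appendix A). Put $V_t^\star=V_t(C^\star)$ and

$$\Delta_t=|\mathrm{Loss}_t-\mathcal L_t(V_t^\star)|+|\mathrm{Err}_t-\mathcal E_t(V_t^\star)|.$$

**Theorem 1 (softmax teachers).** *There is an absolute constant $c_0$ such that, under the assumptions of Section 2 and for $\beta<\infty$,*

$$\big\|\mathbb E\,\mathrm{Cov}(\theta\mid\mathcal D)-C^\star\big\|\le\big(M(1+\beta)\big)^{c_0}\,\frac{\ln d}{\sqrt d}. \tag{5}$$

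*Moreover, $\max_t\Delta_t\to0$ as $d\to\infty$ with $M$ and $\beta$ fixed, uniformly over all such models.*

**Theorem 2 (argmax teachers).** *There is an absolute constant $c>0$ with the following property. Under the assumptions of Section 2, let $\beta=\infty$, $N>0$, and $d\to\infty$ with $M$ fixed. Then $\sum_t(n_t/N)\Delta_t\to0$. If also $N\le d^{1+c}$, then $\max_t\Delta_t\to0$. Both limits are uniform over such models.*

The limits for $\Delta_t$ also hold with deterministic sample sizes, provided the nonzero $n_t$ satisfy $\min n_t/\ln(2T)\to\infty$. Such a sample lies, with high probability, between Poisson samples with means $(1\pm o(1))n_t$. Optimal risks are bounded and monotone in the data, and by Lemma 3 the solution of (4) changes by $o(1)$.

## 4 Multitask Generalization

This section concerns the shared trunk model. There $C^\star=C_0\otimes I_d$, and (4) becomes the $h\times h$ equation

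$$C_0^{-1}=I+\sum_t\alpha_tR_t^\top J_t(R_tC_0R_t^\top)R_t .$$

### 4.1 Task Relatedness

Equation (4) says that the data of task $t$ are worth a Gaussian observation of its features with precision $S_t=\alpha_tJ_t(V_t^\star)$. For a main task $A$ and one auxiliary task $B$ with $r=r_{BA}$, Gaussian conditioning gives

$$(V_A^\star)^{-1}=I+S_A+r^\top S_B\big(I+(I-rr^\top)S_B\big)^{-1}r, \tag{6}$$

and the symmetric equation for $B$. The singular values of $r$ are the cosines of the principal angles between the two feature spaces. If all these angles are positive, the last term in (6) stays bounded however much auxiliary data there is.

With abundant data, a different quantity takes over. Let $\beta=\infty$ and $\alpha_t=\alpha\pi_t$, with fixed $\pi_t>0$. A **boundary** $f$ of task $t$ is a $(k_t-1)$-dimensional interface between two of its classes in $\mathbb R^{k_t}$. Let $\nu_f$ be a unit normal to $f$, let $s_f$ be the integral of the standard Gaussian density over $f$, and put

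$$u_f=\pi_ts_fR_t^\top\nu_f\in\mathbb R^h .$$

Assume that no feature is redundant: the differences of the rows of $B_t$ span $\mathbb R^{k_t}$, and the rows of all the $R_t$ together span $\mathbb R^h$. The normals of task $t$ are the edge directions of the convex hull of the rows of $B_t$, so they span $\mathbb R^{k_t}$. Hence the $u_f$ span $\mathbb R^h$.

By [12, 13], there are unique positive numbers $\tau_f$, the **$\ell_1$ Lewis weights**, such that

$$\tau_f^2=u_f^\top\Lambda^{-1}u_f,\qquad \Lambda=\sum_f\frac{u_fu_f^\top}{\tau_f}. \tag{7}$$

We call $\rho_t=\sum_{f\text{ of task }t}\tau_f$ the **effective rank** of task $t$.

### 4.2 Multitask Benefit

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\kappa=\int\varphi^2/(\Phi(1-\Phi))\approx1.806$.

**Theorem 3.** *Fix a shared trunk model with argmax labels, no redundant features, and $\alpha_t=\alpha\pi_t>0$. Then*

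$$\lim_{\alpha\to\infty}\lim_{d\to\infty}\alpha_t\,\mathrm{Loss}_t=\rho_t,\qquad \lim_{\alpha\to\infty}\lim_{d\to\infty}\alpha_t\,\mathrm{Err}_t=\frac{\sqrt{2/\pi}}{\kappa}\,\rho_t\approx0.442\,\rho_t . \tag{8}$$

*In the same limit, $\alpha_tMT_t\to k_t-\rho_t$. The effective ranks satisfy $\sum_t\rho_t=h$ and $\rho_t\le k_t$. The last inequality is strict exactly when the row space of $R_t$ shares a nonzero vector with the sum of the other row spaces.*

For a single task, (8) recovers the constant $0.442$ of [6] and the rule of Amari and Murata [16] that the loss equals the number of parameters divided by the number of examples. For several tasks, it says how the $hd$ parameters of the trunk are divided among them. Table 1 summarizes the consequences.

**Table 1.** The optimal benefit to a main task $A$.

| Feature space of $A$ | Data | $MT_A$ |
|---|---|---|
| Orthogonal to all the others | any | $0$, by independence |
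| Arbitrary | proportional to $d$ | determined by (4) |
| Meets the sum of the others only in $0$ | abundant, argmax labels | $o(1/\alpha_A)$ |
| Meets that sum nontrivially | abundant, argmax labels | $\sim(k_A-\rho_A)/\alpha_A>0$ |

### 4.3 Auxiliary task data efficiency

Consider $h$ binary auxiliary tasks with normals $e_1,\dots,e_h$ and $n$ examples each. The binary main task has normal $a=h^{-1/2}\sum_je_j$ and $n_A$ examples. Let $n_{\rm eff}$ be the number of examples the main task would need on its own to match its multitask performance.

In least squares regression with equal noise levels, the asymptotic covariance is proportional to $(nI+n_Aaa^\top)^{-1}$. So $n_{\rm eff}=n_A+n$ for every $h$.

For classification, Theorem 3 gives $n_{\rm eff}=n_A/\rho_A$. By symmetry, each auxiliary task has effective rank $1-\rho_A/h$, and (7) reduces to

$$\rho_A+\Big(\frac n{n_A}\Big)^2\frac{\rho_A^2}{1-\rho_A/h}=1 .$$

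For $h=1$ this again gives $n_{\rm eff}=n_A+n$. As $h\to\infty$, however,

$$n_{\rm eff}\to\tfrac12\Big(n_A+\sqrt{n_A^2+4n^2}\Big).$$

When $n\ll n_A$, the gain is about $n^2/n_A$, an arbitrarily small fraction of the gain in regression. When $n\gg n_A$, it is about $n$, although each auxiliary task has relatedness only $h^{-1/2}$ to the main task. By contrast, a single binary auxiliary task with relatedness $0.99$ gives no benefit at order $1/\alpha$.

### 4.4 Unknown relatedness

With boundedly many tasks, the student need not be told how they are related.

**Proposition 4.** *Consider shared trunk models satisfying the assumptions of Section 2, with argmax labels, $T,h\le M$ and all $\alpha_t\ge1/M$. For each $\gamma>0$ there is a student that knows neither the $B_t$ nor the $R_t$ and has expected classification error at most $\mathrm{Err}_t+\gamma$ on every task, for all large $d$.*

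In this regime, negative transfer in classification error can therefore be made arbitrarily small.

## 5 Discussion and future directions

For Gaussian teachers, one matrix equation determines the optimal performance of the tasks, however many there are. With clean and abundant labels, the relevant measure of relatedness is the Lewis weight of a task's decision boundaries within the whole collection.

Several questions remain. For argmax labels and $N>d^{1+c}$ we obtain only an average over tasks, because the constants in (5) grow with $\beta$. Theorem 3 takes $d\to\infty$ before $\alpha\to\infty$. When the number of tasks grows, we assume that their relatedness is known, and learning it may then have a cost. Finally, our results describe the optimum, and we have not determined how close gradient descent comes to it.

# Appendices

## Notation

- $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm.
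- $\langle\cdot\rangle$ is the posterior average, $m=\langle\theta\rangle$, and $\bar C=\mathbb E\,\mathrm{Cov}(\theta\mid\mathcal D)=I-\mathbb E\,mm^\top$. Variances and covariances of functions of $\theta$ refer to the posterior.
- Replicas $\theta^0,\theta^1,\dots$ are independent draws from the posterior. After averaging over $\mathcal D$, each has the prior law.
- For finite $\beta$, $X\lesssim Y$ means $X\le(M(1+\beta))^{c'}Y$ with $c'$ absolute. In Appendices A–C, constants in $O(\cdot)$ depend only on $M$.

For finite $\beta$, the function $\ell_y=\ln p_y$ is concave and its derivatives of orders one to three are $\lesssim1$. The corresponding derivatives of $p_y$ are therefore $\lesssim p_y$.

For every $\beta\le\infty$, the posterior is a standard Gaussian multiplied by a log-concave function. Any such measure satisfies

$$\mathrm{Var}\,\phi\le\langle|\nabla\phi|^2\rangle,\qquad \langle e^{u\cdot(\theta-m)}\rangle\le e^{|u|^2/2},\qquad \Big|\int\theta\,d\nu-m\Big|^2\le2\,\mathrm{KL}(\nu\,\|\,\text{posterior}). \tag{9}$$

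The first inequality follows from the Brascamp–Lieb inequality [17]. Applying it to exponential tilts gives the second, and the variational formula for relative entropy then gives the third. By duality, (2) also implies that for arbitrary matrices $U_t$,

$$\Big|\sum_t\alpha_tA_t^*U_t\Big|^2\le M\sum_t\alpha_t|U_t|^2. \tag{10}$$

## A The Fixed-Point Equation

We drop the task index where possible. The score has the representations

$$\nabla\ln P_y(\omega)=V^{-1}\mathbb E[\xi\mid\omega,y]=\mathbb E[\nabla\ell_y(z)\mid\omega,y], \tag{11}$$

the second for finite $\beta$. The matrix $J(V)$ is its second moment.

**Lemma 1.** *Let $\xi\sim N(0,V)$ with $V\preceq I$, and let $y,y'$ be labels with $\mathbb P(y\ne y')=\eta$. The second moment matrices of $\mathbb E[\xi\mid y]$ and $\mathbb E[\xi\mid y']$ differ by $O(\sqrt\eta)$ in operator norm.*

*Proof.* Let $X=u\cdot\xi$ with $|u|=1$. It suffices to compare the minimal mean square errors for estimating $X$ from the two labels. Clip the optimal estimator based on $y$ to $[-b,b]$ and evaluate it at $y'$. The error increases by at most

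$$\mathbb E(|X|-b)_+^2+\mathbb E\big[(|X|+b)^2\mathbf 1_{y\ne y'}\big].$$

For $b=\eta^{-1/4}$ this is $O(\sqrt\eta)$. Now exchange $y$ and $y'$. ∎

Given $z$, the softmax and argmax labels differ with probability at most $\sum_{a\ne b}e^{-\beta|(B_a-B_b)\cdot z|}$, where the $B_a$ are the rows of the head. For standard Gaussian $z$, this has mean $O(1/\beta)$. Applying Lemma 1 conditionally on $\omega$ gives

$$\|J_\beta(V)-J_\infty(V)\|=O\big(\beta^{-1/2}\|V^{-1}\|^2\big). \tag{12}$$

**Lemma 2.** *Let $0\prec V,V'\preceq I$ and $\lambda\ge1$. If $V\preceq\lambda V'$, then $J(V')\preceq\lambda J(V)$.*

*Proof.* By (12), we may assume $\beta<\infty$.

First suppose $V\preceq V'$. Construct $\omega$ from $\omega'$ by adding an independent $N(0,V'-V)$ vector. By (11), the score at $V'$ is a conditional expectation of the score at $V$. Hence $J(V')\preceq J(V)$.

Next let $X_s$, $0\le s<1$, be a Brownian motion with covariance $V$, started from $N(0,I-V)$. Put $P_y(s,\cdot)=p_y*N(0,(1-s)V)$, $\Gamma_y=-\nabla^2\ln P_y$, and $j(s)=J((1-s)V)$. Evaluating at $(s,X_s)$, we have

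$$j(s)=\mathbb E\sum_yP_y\Gamma_y,\qquad j'(s)=\mathbb E\sum_yP_y\Gamma_yV\Gamma_y .$$

The first identity uses $\sum_y\nabla^2P_y=0$. The second is Itô's formula together with the classical identity

$$\big(\partial_s+\tfrac12\operatorname{tr}(V\nabla^2)\big)\frac{\nabla P_y\nabla P_y^\top}{P_y}=P_y\Gamma_yV\Gamma_y .$$

Convolution preserves log-concavity, so $\Gamma_y\succeq0$. With $U=(1-s)V$, we also have

$$\Gamma_y=U^{-1}-U^{-1}\mathrm{Cov}(z\mid X_s,y)\,U^{-1}\preceq U^{-1}.$$

Thus $\Gamma_yU\Gamma_y\preceq\Gamma_y$, and $(1-s)j(s)$ is nonincreasing. This gives $J(V/\lambda)\preceq\lambda J(V)$. Since $V/\lambda\preceq V'$, the first part finishes the proof. ∎

For positive definite matrices, define the Thompson distance $\mathrm{dist}(C,C')$ as the least $\ln\lambda$ with $C\preceq\lambda C'$ and $C'\preceq\lambda C$. If $C,C'\preceq I$, then $\|C-C'\|\le\mathrm{dist}(C,C')$. If $C,C'\succeq vI$, then $\mathrm{dist}(C,C')\le\|C-C'\|/v$.

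**Lemma 3.** *The map $\Psi$ is monotone. If $\|S(C)\|,\|S(C')\|\le L$, then*

$$\mathrm{dist}(\Psi(C),\Psi(C'))\le\frac L{1+L}\,\mathrm{dist}(C,C'). \tag{13}$$

*Equation (4) has a unique positive definite solution. There are $v_0,\beta_0>0$, depending only on $M$, such that for $\beta_0\le\beta\le\infty$,*

$$C_\beta^\star\succeq v_0I,\qquad \|C^\star_\beta-C^\star_\infty\|=O(\beta^{-1/2}).$$

*Proof.* If $C\preceq\lambda C'$ with $\lambda\ge1$, Lemma 2 gives $S(C)\succeq S(C')/\lambda$. The case $\lambda=1$ is monotonicity. For $0\le s\le L$, the weighted arithmetic–geometric mean inequality gives $1+s/\lambda\ge(1+s)\lambda^{-L/(1+L)}$. Applying this to the eigenvalues of $S(C')$ and inverting proves (13). Uniqueness follows.

For finite $\beta$, (2) and (11) bound $\|S(C)\|$ by some $L\lesssim1$. So $\Psi$ is a contraction of the set $\{I/(1+L)\preceq C\preceq I\}$, and a solution exists.

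For large $\beta$, apply the third inequality in (9) to $\xi/\sqrt v$, with $V=vI$. This gives

$$v\operatorname{tr}J(vI)\le2I(\xi;y\mid\omega)\le2H(y\mid\omega).$$

The label differs from $\operatorname{argmax}B\omega$ with probability $O(\sqrt v+1/\beta)$. By Fano's inequality, we can choose $v_0\le1/2$ and $\beta_0$ so that $M\|J_t(v_0I)\|\le1/(2v_0)$ for all $t$ and all $\beta\ge\beta_0$.

On $\{v_0I\preceq C\preceq I\}$ we then have $\|S(C)\|\le1/(2v_0)$. So $\Psi$ maps this set to itself and contracts it by a factor depending only on $M$. This gives existence at $\beta=\infty$. By (12), $\Psi_\beta$ and $\Psi_\infty$ differ by $O(\beta^{-1/2})$ on this set, and hence so do their fixed points. ∎

## B Softmax Teachers

In Sections B.1–B.4, $\beta$ is finite. Adding an example $(t,x,y)$ to $\mathcal D$ changes the posterior average to $\langle\phi\rangle_+=\langle\phi\,p_y\rangle/\langle p_y\rangle$. Define a data-dependent measure $\mu$ on examples by

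$$\int G\,d\mu=\sum_tn_t\,\mathbb E_x\sum_y\langle p_y\rangle\,G(t,x,y).$$

Given the teacher $\theta^*$, the data form a Poisson process. We use the Mecke equation and the Poincaré inequality for such processes [18]. After averaging over $\theta^*$, they read

$$\mathbb E\sum_{e\in\mathcal D}G(e,\mathcal D)=\mathbb E\int G(e,\mathcal D+e)\,d\mu(e),\qquad \mathbb E\,\mathrm{Var}(q\mid\theta^*)\le\mathbb E\int(q_+-q)^2\,d\mu. \tag{14}$$

Here $q$ is a square-integrable function of $\mathcal D$, and $q_+$ is its value after adding the example. Integration by parts under the posterior gives

$$m=d^{-1/2}\sum_{(t,x,y)\in\mathcal D}A_t^*\big(\langle\nabla\ell_y\rangle x^\top\big). \tag{15}$$

In particular, $|m|\lesssim\sum_{\mathcal D}|x|$. This supplies the integrability needed to use (14) and to differentiate under expectations below.

### B.1 The total influence of a new example

**Lemma 4.** *Let $w(x)=1+|x|^2/d$. For every $\mathcal D$ and every square-integrable $\phi(\theta)$,*

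$$\int w\,(\langle\phi\rangle_+-\langle\phi\rangle)^2\,d\mu\lesssim\mathrm{Var}\,\phi .$$

*Proof.* For a bounded function $a(t,x,y)$, set $G(\theta)=\sum_tn_t\mathbb E_x\sum_y\sqrt w\,a\,p_y$. Then

$$\int a\sqrt w\,(\langle\phi\rangle_+-\langle\phi\rangle)\,d\mu=\mathrm{Cov}(G,\phi),\qquad \nabla G=\sqrt d\sum_t\alpha_tA_t^*U_t,$$

where $U_t=\mathbb E_x[\sum_ya\nabla p_y\sqrt w\,x^\top]$. Since $\mathbb E\,w\,xx^\top\preceq4I$, the Cauchy–Schwarz inequality gives

$$|U_t|^2\le4\,\mathbb E_x\Big|\sum_ya\nabla p_y\Big|^2\lesssim\mathbb E_x\sum_ya^2p_y .$$

By (9) and (10), $\mathrm{Var}\,G\lesssim\int a^2d\mu$. The claim follows by duality in $L^2(\mu)$. ∎

### B.2 Self-averaging of each task

Let $Q_t=\langle F_t\rangle\langle F_t\rangle^\top/d$ and $\bar V_t=V_t(\bar C)$, so that $\mathbb EQ_t=I-\bar V_t$.

**Lemma 5.** *For every task, $\mathbb E|Q_t-\mathbb EQ_t|^2\lesssim1/d$.*

*Proof.* Fix a unit vector $v$, and put $f=F_t^\top v\in\mathbb R^d$ and $q=|\langle f\rangle|^2/d$. By polarization, it suffices to bound the variance of $q$.

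Let $\delta=\langle f\rangle_+-\langle f\rangle$. Reweight the posterior by $p_y^s$ for $0\le s\le1$. Each reweighted measure satisfies (9), and $\ell_y$ has Lipschitz constant $\lesssim|x|/\sqrt d$ in $\theta$. Differentiating the mean of $f$ in $s$ therefore gives $|\delta|\lesssim|x|/\sqrt d$. Hence

$$(q_+-q)^2\lesssim d^{-2}\big[(\langle f\rangle\cdot\delta)^2+w|\delta|^2\big].$$

Apply Lemma 4 to $\langle f\rangle\cdot f$ and to each coordinate of $f$. This gives $\int(q_+-q)^2d\mu\lesssim(|\langle f\rangle|^2+d)/d^2$. Since $\mathbb E|\langle f\rangle|^2\le d$, (14) yields $\mathbb E\,\mathrm{Var}(q\mid\theta^*)\lesssim1/d$.

It remains to control the dependence on $\theta^*$. The derivative of $\mathbb E[q\mid\theta^*]$ in a unit direction $u$ is the conditional covariance of $q$ with the score

$$d^{-1/2}\sum_{(s,x,y)\in\mathcal D}\nabla\ell_y\cdot(A_su)x .$$

The score has variance $\lesssim\sum_s\alpha_s|A_su|^2\le M$. Therefore $|\nabla\mathbb E[q\mid\theta^*]|^2\lesssim\mathrm{Var}(q\mid\theta^*)$. The Gaussian Poincaré inequality for $\theta^*$ completes the proof. ∎

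We also need the overlaps of replicas. Let $f,g$ be rows of $F_t$, and let $j\ge2$. For distinct replicas $a,b$,

$$\|f^a\cdot g^a-\mathbb Ef\cdot g\|_{L^j}+\|(f^a-\langle f\rangle)\cdot g^b\|_{L^j}+\|(f^a-\langle f\rangle)\cdot\langle g\rangle\|_{L^j}=O(j\sqrt d). \tag{16}$$

The first variable is a Gaussian quadratic form with variance $O(d)$, so hypercontractivity applies. For the other two, condition on $\mathcal D$ and $\theta^b$, and use the sub-Gaussian bound in (9) together with $\||g|\|_{L^j}=O(\sqrt{jd})$. This argument also applies at $\beta=\infty$.

### B.3 The cavity field

For a fresh input $x$ of task $t$, put

$$g_y(x)=\frac{\langle\nabla p_y\rangle}{\langle p_y\rangle},\qquad \hat J_t(\theta,x)=\sum_y\nabla p_y(z)\,g_y(x)^\top .$$

**Lemma 6.** *For every task, $\mathbb E\langle|\mathbb E_x\hat J_t-J_t(\bar V_t)|^2\rangle\lesssim(\ln d)^2/d$.*

*Proof.* Define

$$\psi(z^0,\dots,z^d)=\sum_y\nabla p_y(z^0)\,\hat g_y^\top,\qquad \hat g_y=\frac{\sum_{a=1}^d\nabla p_y(z^a)}{\sum_{a=1}^dp_y(z^a)} .$$

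*Sampling error.* Suppose the $z^a$ are i.i.d. with any law. Put $p=\mathbb Ep_y$ and $g=\mathbb E\nabla p_y/p$, and let $\hat p$ be the empirical mean of $p_y$. Since $|g|,|\hat g_y|\lesssim1$,

$$p\,|\hat g_y-g|\lesssim\Big|\frac1d\sum_{a=1}^d(\nabla p_y-gp_y)(z^a)\Big|+|\hat p-p| .$$

Both terms on the right have mean square $\lesssim p/d$. So $p\,\mathbb E|\hat g_y-g|^2\lesssim1/d$. Because $|\nabla p_y|\lesssim p_y$, replacing each $\hat g_y$ in $\psi$ by its population value causes a mean square error $\lesssim1/d$.

We use this estimate for two arrays. For $z^a=F_t^ax/\sqrt d$, conditioning on $(\mathcal D,x)$ shows that $\psi$ approximates $\hat J_t(\theta^0,x)$. For $\tilde z^a=\omega+\xi^a$, with independent $\omega\sim N(0,I-\bar V_t)$ and $\xi^a\sim N(0,\bar V_t)$, conditioning on $\omega$ gives $|\mathbb E\psi(\tilde z)-J_t(\bar V_t)|\lesssim d^{-1/2}$.

*Comparison of the arrays.* Given the replicas, $(z^a)$ is a centered Gaussian vector with covariance blocks $F_t^aF_t^{b\top}/d$. Let $\varepsilon$ be the largest entrywise difference between its covariance and that of $(\tilde z^a)$. Lemma 5 and (16) with $j=\max(2,\ln d)$ give $\|\varepsilon\|_{L^2}\lesssim(\ln d)/\sqrt d$.

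Write $\hat g_y=\sum_a\chi_a\nabla\ell_y(z^a)$, with probability weights $\chi_a\propto p_y(z^a)$. Since

$$\nabla_{z^b}\chi_a=\chi_a(\mathbf 1_{a=b}-\chi_b)\nabla\ell_y(z^b),$$

the absolute values of all second partial derivatives of $\psi$ sum to $\lesssim1$, whatever the number of replicas. Gaussian interpolation between the two covariances now gives $|\mathbb E_x\psi(z)-\mathbb E\psi(\tilde z)|\lesssim\varepsilon$. Combining the three estimates proves the lemma. ∎

### B.4 Proof of the covariance bound

Fix deterministic unit vectors $u,b$, and put $U_t=A_tu$. Define

$$G(\theta)=d^{-1/2}\sum_tn_t\,\mathbb E_x\sum_yp_y(z)\;g_y(x)\cdot U_tx .$$

We have $\langle G\rangle=0$, because $\sum_y\nabla p_y=0$. Substitute (15) for $u\cdot m$, apply the Mecke equation, and use $\langle\nabla\ell_y\rangle_+=g_y$. This gives the exact identity

$$u^\top(I-\bar C)b=\mathbb E[(u\cdot m)(b\cdot m)]=\mathbb E\,\mathrm{Cov}(G,\,b\cdot\theta). \tag{17}$$

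We show that $G$ is nearly linear. Its gradient is

$$\nabla G=\sum_t\alpha_tA_t^*\,\mathbb E_x[\hat J_tU_txx^\top].$$

Gaussian integration by parts gives $\mathbb E[\phi\,(v\cdot x)x]=\mathbb E[\phi]\,v+\mathbb E[(v\cdot\nabla\phi)x]$. By Bessel's inequality, the last term has squared norm at most $\mathbb E(v\cdot\nabla\phi)^2$. We apply this with $\phi$ an entry of $\hat J_t$ and $v$ a row of $U_t$. Differentiating both factors of $\hat J_t$ gives

$$|v\cdot\nabla_x\hat J_t|\lesssim\frac1{\sqrt d}\Big(|F_tv|+\sum_yp_y(z)\frac{\langle p_y|F_tv|\rangle}{\langle p_y\rangle}\Big).$$

By Jensen's inequality, the square of the right side has posterior mean $\lesssim\langle|F_tv|^2\rangle/d$. Since $v$ is deterministic, $\mathbb E\langle|F_tv|^2\rangle\le M^3|v|^2$. Together with Lemma 6, this gives

$$\mathbb E\big\langle\big|\mathbb E_x[\hat J_tU_txx^\top]-J_t(\bar V_t)U_t\big|^2\big\rangle\lesssim\frac{(\ln d)^2}{d}\,|U_t|^2 .$$

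Now sum over tasks using (10) and $\sum_t\alpha_t|U_t|^2\le M$:

$$\mathbb E\big\langle|\nabla G-S(\bar C)u|^2\big\rangle\lesssim(\ln d)^2/d .$$

The number of tasks does not appear in this bound.

Apply the first inequality in (9) to $G-\theta\cdot S(\bar C)u$ and to $b\cdot\theta$. By the Cauchy–Schwarz inequality and (17),

$$\big|u^\top\big(I-\bar C-S(\bar C)\bar C\big)b\big|\lesssim(\ln d)/\sqrt d .$$

Take the supremum over $u,b$ and multiply by $\Psi(\bar C)$, which has norm at most one. We obtain

$$\varepsilon_0:=\|\Psi(\bar C)-\bar C\|\lesssim(\ln d)/\sqrt d .$$

Let $L\lesssim1$ bound $\|S\|$. If $\varepsilon_0>1/(2+2L)$, then (5) follows from $\|\bar C-C^\star\|\le1$. Otherwise $\bar C\succeq I/(2+2L)$, and (13) gives

$$\|\bar C-C^\star\|\le\mathrm{dist}(\bar C,C^\star)\le(1+L)\,\mathrm{dist}(\bar C,\Psi(\bar C))\lesssim\varepsilon_0 .$$

This proves (5). ∎

### B.5 Test loss and error

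Let $\mathbf 1_y(z)$ indicate that $\operatorname{argmax}B_tz=y$. The optimal student predicts from the probabilities $\langle\mathbf 1_y\rangle$. Thus $\mathrm{Loss}_t$ is their expected entropy, and $\mathrm{Err}_t=1-\mathbb E\max_y\langle\mathbf 1_y\rangle$.

**Lemma 7.** *Let $\beta\le\infty$. Consider a sequence of models and tasks with $d\to\infty$ and $M$ fixed. Suppose $Q_t-(I-V)\to0$ in probability, where the matrices $V\preceq I$ are deterministic and bounded below by a fixed positive multiple of $I$. Put $\hat\omega=\langle F_t\rangle x/\sqrt d$, and compute $P_y^\infty$ with covariance $V$. Then*

$$\mathbb E\sum_y\big(\langle\mathbf 1_y\rangle-P_y^\infty(\hat\omega)\big)^2\to0,\qquad \mathrm{Loss}_t-\mathcal L_t(V)\to0,\qquad \mathrm{Err}_t-\mathcal E_t(V)\to0 .$$

*Proof.* Passing to subsequences, we may assume that $B_t$ and $V$ converge. Given the data and two replicas, $(z^1,z^2,\hat\omega)$ is Gaussian. By (16), its covariance converges in probability to that of $(\omega+\xi^1,\omega+\xi^2,\omega)$.

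The first expectation in the lemma equals

$$\mathbb E\sum_y\big(\mathbf 1_y(z^1)-P^\infty_y(\hat\omega)\big)\big(\mathbf 1_y(z^2)-P_y^\infty(\hat\omega)\big).$$

The integrand is bounded. It is almost surely continuous under the limit law, because the limiting head has distinct rows. Its limiting mean is zero by conditional independence given $\omega$. The other two claims follow because the entropy and the maximum are uniformly continuous on the simplex. ∎

By (5) and Lemma 5, the hypothesis holds with $V=V_t^\star$ along every sequence of models and tasks with $M,\beta$ fixed. This completes the proof of Theorem 1.

## C Argmax Teachers

We prove Theorem 2. Take $\beta=d^{c_1}$, where $c_1\in(0,1)$ is an absolute constant small enough that the bounds in (5) and Lemma 5 tend to zero. Give each training input both its argmax label $y$ and a softmax label $y'$ at this $\beta$. Let $m$, $m'$ and $m''$ be the posterior means given the argmax labels, the softmax labels, and both.

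For a unit vector $v$, Chebyshev's inequality gives $|F_t^\top v|^2\ge d/2$ except with probability $O(1/d)$. The estimate preceding (12) therefore gives $\mathbb P(y\ne y')=O(1/\beta)$. By Fano's inequality, each set of labels has conditional entropy $O(N\beta^{-1}\ln\beta)$ given the other.

The expected relative entropy of the posterior given both sets, with respect to the posterior given one, is a conditional mutual information. It is therefore bounded by this conditional entropy. Applying the third inequality in (9) to $m''-m$ and to $m''-m'$ gives

$$\mathbb E|m-m'|^2=O\big(N\beta^{-1}\ln\beta\big). \tag{18}$$

Let $Q_t$ and $Q_t'$ be formed from $m$ and $m'$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E|Q_t-Q'_t|\big)^2=O\big(\mathbb E|A_t(m-m')|^2/d\big).$$

If $N\le d^{1+c_1/2}$, then (18) shows that this tends to zero uniformly in $t$. For arbitrary $N$, (2) and (18) give

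$$\sum_t\frac{n_t}N\cdot\frac{\mathbb E|A_t(m-m')|^2}{d}\le\frac MN\,\mathbb E|m-m'|^2\to0 .$$

By (5), Lemma 5 and Lemma 3, we also have $\max_t\mathbb E|Q_t'-(I-V_t(C_\infty^\star))|\to0$. So the hypothesis of Lemma 7 holds for every task in the first case. In the general case, Markov's inequality shows that it holds outside a set of tasks whose total weight $\sum n_t/N$ tends to zero. Since the $\Delta_t$ are bounded, Theorem 2 follows with $c=c_1/2$. ∎

## D Multitask Benefit

### D.1 Boundary layers

Once the features are well learned, only inputs near a decision boundary carry information. A similar localization is used for online learning in [19].

**Lemma 8.** *Fix a head and a matrix $U\succ0$. Let $\beta=\infty$ and $\sigma_f^2=\nu_f^\top U\nu_f$. As $v\to0$,*

$$\sqrt v\,J(vU)\to\kappa\sum_f\frac{s_f}{\sigma_f}\nu_f\nu_f^\top,\qquad \frac{\mathcal L(vU)}{\sqrt v}\to\kappa\sum_fs_f\sigma_f,\qquad \frac{\mathcal E(vU)}{\sqrt v}\to\sqrt{\frac2\pi}\sum_fs_f\sigma_f .$$

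*Proof.* The boundaries lie in finitely many hyperplanes through the origin. Put $\delta=\sqrt v\ln(1/v)$. The probability that $\omega$ is within $\delta$ of two distinct hyperplanes is $O(\delta^2)$. By (11), the integrand of $J$ is at most $(vU)^{-1}$, and the other two integrands are bounded. This event is therefore negligible in all three limits.

For any other $\omega$, the label on the ball of radius $\delta$ about $\omega$ is either constant or decided by one boundary $f$. The probability that $|\xi|>\delta$ is smaller than every power of $v$. By Lemma 1 and Fano's inequality, we may replace the label by the corresponding constant or half-space rule.

A constant rule contributes zero. For a half-space rule, put $u=\nu_f\cdot\omega/(\sqrt v\sigma_f)$. The three integrands are

$$\frac{\varphi(u)^2}{\Phi(u)(1-\Phi(u))}\,\frac{\nu_f\nu_f^\top}{v\sigma_f^2},\qquad H_2(\Phi(u)),\qquad \Phi(-|u|),$$

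where $H_2$ is the binary entropy. Integrate over $u$ and along $f$. By dominated convergence, each integral in $u$ is multiplied by $(1+o(1))\sqrt v\,\sigma_fs_f$. Finally, $\int\Phi(-|u|)\,du=\sqrt{2/\pi}$, and two integrations by parts give $\int H_2(\Phi)=-\int\varphi^2H_2''(\Phi)=\kappa$. ∎

### D.2 Proof of Theorem 3

For fixed $\alpha$, Theorem 2 identifies the inner limits in terms of $C_0$. We regard $\Psi$ as a map on $h\times h$ matrices and put $\Omega=\kappa^{-2}\Lambda^{-1}$.

With $U=R_t\Omega R_t^\top$ in Lemma 8, equation (7) gives $\kappa\pi_ts_f\sigma_f=\tau_f$. Consequently, for each fixed $\lambda>0$,

$$\alpha^{-2}S(\lambda\Omega/\alpha^2)\to\frac{\kappa^2}{\sqrt\lambda}\sum_f\frac{u_fu_f^\top}{\tau_f}=\frac{\Omega^{-1}}{\sqrt\lambda},\qquad \alpha^2\Psi(\lambda\Omega/\alpha^2)\to\sqrt\lambda\,\Omega .$$

Fix $\lambda>1$. By monotonicity, for large $\alpha$ the map $\Psi$ preserves the set

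$$\Omega/(\lambda\alpha^2)\preceq C\preceq\lambda\Omega/\alpha^2 .$$

By (13), this set contains $C_0$.

Both $\mathcal L_t$ and $\mathcal E_t$ are nondecreasing in $V$, by the coupling at the start of the proof of Lemma 2. Apply Lemma 8 at the two endpoints and let $\lambda\downarrow1$. This proves (8). Applying (8) to task $t$ alone, on its own feature space, gives effective rank $k_t$ by the trace identity below. The formula for $MT_t$ follows.

Let $\Lambda_t$ be the part of the sum in (7) that comes from task $t$, and let $X_t=\Lambda^{-1/2}\Lambda_t\Lambda^{-1/2}$. Then $\rho_t=\operatorname{tr}X_t$ and $\sum_tX_t=I$, so $\sum_t\rho_t=h$.

Since $0\preceq X_t\preceq I$ and $X_t$ has rank $k_t$, we have $\rho_t\le k_t$. Equality holds exactly when $I-X_t$ has rank $h-k_t$. This says that the ranges of $\Lambda_t$ and $\Lambda-\Lambda_t$ meet only in zero. Those ranges are the row space of $R_t$ and the sum of the other row spaces. ∎

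### D.3 Proof of Proposition 4

Reserve each example for validation independently with probability $d^{-1/2}$. The remaining data follow the same model with $\alpha_t$ multiplied by $1-d^{-1/2}$. By Theorem 2 and Lemma 3, this changes $\mathrm{Err}_t$ by $o(1)$.

Fix a small $\eta>0$. Take a finite $\eta$-net of the admissible tuples $(B_t',R_t',V_t')_{t\le T}$, over all possible dimensions and with $v_0I\preceq V_t'\preceq I$. For each tuple, compute the posterior mean $m'$ as though the data came from its softmax model with $\beta'=\eta^{-1/2}$. On task $t$, predict the class that maximizes $P_y^\infty(R_t'm'x/\sqrt d)$, computed with $B_t'$ and $V_t'$.

Consider a tuple within $\eta$ of $(B_t,R_t,V_t^\star)_{t\le T}$. By the chain rule, the expected relative entropy of the true posterior with respect to this tuple's posterior is at most the relative entropy between the two joint laws of $(\theta,\mathcal D)$. The latter is the expected total cross-entropy of the tuple's softmax model on the true labels. For large $d$, the estimates of Appendix C and the Lipschitz continuity of cross-entropy in the logits bound it by

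$$O\big(N(1/\beta'+\beta'\eta)\big)=O(d\sqrt\eta).$$

By (9), $\mathbb E|m-m'|^2=O(d\sqrt\eta)$. So $R_t'm'x/\sqrt d$ is within $O(\eta^{1/4})$ of $\hat\omega$ in $L^2$.

The function $P_y^\infty$ is jointly continuous in its argument, the head and $V$. By Lemma 7, the predicted probabilities therefore approach $\langle\mathbf 1_y\rangle$ in $L^1$ as $d\to\infty$ and then $\eta\to0$. For $\eta$ small enough in terms of $M$ and $\gamma$, this candidate has expected error at most $\mathrm{Err}_t+\gamma/2$ for all large $d$.

The number of candidates does not depend on $d$, while each validation set grows without bound. Selecting the candidate with the least validation error on each task thus adds only $o(1)$ to the error. ∎
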